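\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\qr}{\mathsf{qr}}
\newcommand{\ar}{\mathsf{ar}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\child}{\mathsf{child}}
\newcommand{\eq}{\mathsf{eq}}
\newcommand{\pick}{\mathsf{pick}}

\title{Weakest Preconditions of Star-Free Polyregular Functions:\\
Quantifier Rank versus Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lopez and Stefa\'nski verify string programs by pulling a first-order
postcondition back to the input, which multiplies its quantifier rank by the
arity of the program. We study how much of this cost can be avoided. For every
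star-free polyregular function, a postcondition of rank $q$ has a weakest
precondition of rank $q+O(1)$. However, over the infinite alphabet of their
model, a program with $k$ nested loops and no tests forces rank $kq-O(1)$ under
any fixed elementary bound on the size. If postconditions may inspect the
origin of an output letter (its tag, and arbitrary colours on its input
positions), the same holds for every first-order interpretation of growth
$\Theta(n^k)$, $k\geq1$. In that setting, the best rank at $t$-fold exponential
size lies between $\max(q,kq-2kt)$ and $\max(q,kq-(k-1)t)$, up to an additive
constant depending on the interpretation.
\end{abstract}

\section{Introduction}

Automatic verifiers commonly turn a program and its specification into a
formula, and leave the rest to a solver. For a Hoare triple
$\{\varphi\}\,F\,\{\psi\}$, the central step is to compute a \emph{weakest
precondition}, or \emph{pullback}, of $\psi$: a formula that holds of an input
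$w$ exactly when $\psi$ holds of $F(w)$. In this paper, we ask how deeply the
quantifiers of such a formula have to be nested, when $F$ transforms strings and
$\psi$ is first-order.

\paragraph{Polyregular model checking.}
Lopez and Stefa\'nski~\cite{LS} built such a verifier for the star-free
polyregular functions~\cite{Boj18}. They compile a for-program into a
first-order interpretation $F$, which represents an output position by a tag
and at most $\ar(F)$ input positions. They then construct a pullback of size
$O(|F|\cdot|\psi|)$ and quantifier rank at most
\begin{equation}\label{eq:LS}
  \qr(\psi)\cdot(\ar(F)+1)+\qr(F).
\end{equation}
Each quantifier of $\psi$ becomes $\ar(F)$ quantifiers over positions, and one
over the finite set of tags. Size and rank are the two measures that~\cite{LS}
reports for the formulas sent to the solvers, and reducing the number of
quantifiers is among the optimizations proposed there.

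\paragraph{Growth of polyregular functions.}
One known way to improve~\eqref{eq:LS} is to lower the arity. Boja\'nczyk
proved that a polyregular function with output length $O(n^k)$ has an
interpretation of arity $k$ in monadic second-order
logic~\cite[Theorem~2.3]{Boj23}; the first-order case is treated by Nguy\^en
and Parys~\cite{NP}. This gives pullbacks with $k\cdot\qr(\psi)+O(1)$ nested
position quantifiers. We are not aware of a better general bound, or of a lower
bound on the factor $k$.

\paragraph{Size of formulas.}
Putting a formula into a prescribed shape can be expensive. Feferman--Vaught
decompositions and Gaifman normal forms may have non-elementary
size~\cite{DGKS}, and going from four variables to three on linear orders costs
an exponential~\cite{GS}. Our lower bound borrows two ideas from this area. The
first is Stockmeyer's nested encoding, with which a short formula compares very
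large numbers~\cite{Sto}. The second is Rossman's use of circuit size to bound
the number of variables on ordered structures~\cite{Ros}. The circuit lower
bound that we need is due to Choudhury, Limaye, Sreenivasaiah and
Srinivasan~\cite{CLSS}, who build on a theorem of Amano~\cite{Ama}.

\paragraph{Contributions.}
We first show that the product in~\eqref{eq:LS} can be replaced by a sum. For
the interpretations produced by the compiler of~\cite{LS}, there is always a
pullback of rank $\qr(\psi)+\ar(F)+\qr(F)$. For an arbitrary first-order
interpretation, rank $\qr(\psi)+O(1)$ is enough.

We then show that no efficient procedure can take advantage of this. We give a
program with $k$ nested loops whose pullbacks need no additional rank at all,
but for which every pullback operator of elementary size multiplies the rank by
at least $k$, up to an additive constant. Thus the factor $\ar(F)$ for position
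quantifiers in~\eqref{eq:LS} is optimal. This bound needs no
complexity-theoretic assumption. It does use the infinite alphabet
of~\cite{LS}: the program is fixed, but the postconditions mention more and
more letters.

Finally, we extend the lower bound to every first-order interpretation with
unbounded output, provided that postconditions may inspect the origins of
output letters. For these \emph{traced} postconditions, the optimal factor at
elementary size is exactly the degree $k$ of the growth rate. Up to an additive
constant, each further exponential in size saves between $k-1$ and $2k$ levels
of quantifiers, until the rank of $\psi$ is reached.

\paragraph{Outline.}
Section~\ref{sec:defs} presents the program and states the results. The upper
bounds are proved in Section~\ref{sec:upper}. We prove the lower bound for the
program in Section~\ref{sec:lower}, and transfer it to other interpretations in
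Section~\ref{sec:transfer}. Section~\ref{sec:conclusion} discusses what remains
open. The appendix proves two auxiliary lemmas that are essentially known.

\section{Pullbacks and Their Cost}\label{sec:defs}

\subsection{A Program Without Tests}

As in~\cite{LS}, words are written over a countably infinite alphabet
$\mathcal D$. Fix distinct letters $\#_1,\dots,\#_k$. Our running example is
the following simple for-program $P_k$.
\begin{verbatim}
    for x1 in input:
        print('#1'); print(label(x1))
        for x2 in input:
            print('#2'); print(label(x2))
            ...
                for xk in input:
                    print('#k'); print(label(xk))
\end{verbatim}
For instance, $P_2(ab)=\#_1a\,\#_2a\,\#_2b\;\#_1b\,\#_2a\,\#_2b$. This is a
variant of the comparison-free squaring function of~\cite{NNP}. A position
printed by the innermost loop determines the values of all $k$ loop variables.
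The question is whether a formula about the input needs $k$ quantifiers to
choose the same information.

\subsection{Logic and Interpretations}

\paragraph{Formulas.}
We use first-order logic on finite words, with atoms $x=y$, $x<y$ and $x=_La$
(position $x$ carries the letter $a$), and the constants true and false. We
write $|\psi|$ for the number of nodes of $\psi$, and $\qr(\psi)$ for its
quantifier rank. All quantifiers range over positions; those over finite sorts
in~\cite{LS} can be expanded into conjunctions and disjunctions. We put
$\exp_0(n)=n$ and $\exp_{t+1}(n)=2^{\exp_t(n)}$. A function is
\emph{elementary} if it is bounded by some $\exp_t$.

We write $(u,\bar a)\equiv_r(v,\bar b)$ when two words with distinguished
positions satisfy the same formulas of rank at most $r$. This is always
relative to a finite vocabulary, namely the unary predicates that occur in the
formulas and programs under discussion. We use the following standard facts
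(see~\cite{Lib}). The relation $\equiv_r$ holds exactly when Duplicator wins
the $r$-round Ehrenfeucht--Fra\"iss\'e game. It is a congruence for
concatenation, also with distinguished positions. It has finitely many classes,
each definable with rank $r$. Finally, $v^m\equiv_r v^n$ whenever
$m,n\geq2^r-1$.

\paragraph{Interpretations.}
A \emph{first-order interpretation} $F$ has a finite set of tags. A tag $\tau$
has an arity $m$ and a domain formula with $m$ free variables. The
\emph{elements} of $F(w)$ are the expressions $\tau(p_1,\dots,p_m)$ whose
\emph{coordinates} $p_i$ are positions of $w$ that together satisfy the domain
formula. The elements are sorted by order formulas, one for each pair of tags.
Each tag specifies either a constant output letter, or a coordinate whose
letter is copied. We write $\ar(F)$ for the largest arity, and $\qr(F)$ for the
largest rank of these formulas.

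If the order formulas do not define a total order, the output is empty.
Totality is a first-order property that can be added to the domain formulas, so
we assume that the elements are always totally ordered. These interpretations
define the star-free polyregular functions~\cite{BKL}, here in the symbolic
form of~\cite{LS}. We say that $F$ has \emph{degree} $k$ if the maximal length
of $F(w)$ for $|w|\leq n$ is $\Theta(n^k)$. Every interpretation with unbounded
output has an integer degree $k\geq1$ (see Section~\ref{sec:trade}). The
program $P_k$ has arity $k$ and degree $k$.

\paragraph{Traced formulas.}
A program can discard the letters it reads, as $w\mapsto a^{|w|^k}$ does. To
measure the cost of its loops regardless of what it prints, we let
specifications look at origins, in the spirit of~\cite{Boj14}. Suppose that
input positions carry \emph{colours}, which are unary predicates taken from an
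infinite supply and ignored by $F$. A \emph{traced formula} is a formula about
$F(w)$ that may also use the atoms
\[
 \text{``$z$ has tag $\tau$''}\qquad\text{and}\qquad
 \text{``$z$ has an $i$-th coordinate, and it has colour $\kappa$''}.
\]
A pullback of a traced sentence is a sentence about the coloured input. The
construction of~\cite{LS} handles the new atoms in the same way as letter
tests.

\subsection{Main Results}

\begin{definition}
For $q,t\geq1$, let $\rho_F(q,t)$ be the least $R$ for which there is a
polynomial $p$ such that every sentence $\psi$ of rank at most $q$ has a
pullback along $F$ of rank at most $R$ and size at most $\exp_t(p(|\psi|))$.
For $t=\infty$, there is no restriction on the size. We define
$\rho^{\tr}_F(q,t)$ in the same way for traced sentences.
\end{definition}

Clearly $\rho_F\leq\rho_F^{\tr}$. The polynomial may depend on $F$, $q$ and
$t$, which makes lower bounds stronger. In our upper bounds, it depends only on
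$F$.

\begin{theorem}\label{thm:main}
Let $F$ be a first-order interpretation of degree $k\geq1$. There is a constant
$c$ such that, for all $q\geq1$ and $t\in\{1,2,\dots,\infty\}$,
\[
 \max(q,\;kq-2kt)-c\;\leq\;\rho^{\tr}_F(q,t)\;\leq\;\max(q,\;kq-(k-1)t)+c ,
\]
where both maxima are read as $q$ when $t=\infty$. The upper bound also holds
for $\rho_F$.
\end{theorem}

So $\rho_F^{\tr}(q,t)/q$ tends to $k$ for every finite $t$, and to $1$ for
$t=\infty$. When $k\geq2$, reaching rank $q+O(1)$ takes a tower of exponentials
of height $\Theta(q)$. (If the output of $F$ is bounded, then pullbacks of
bounded rank exist, as will be clear from Section~\ref{sec:trade}.) For our
running example, the lower bound does not need tracing.

\begin{theorem}\label{thm:Pk}
For all integers $k,q,t\geq1$, over the infinite alphabet $\mathcal D$,
\[
 \rho_{P_k}(q,\infty)=q\qquad\text{and}\qquad
 \rho_{P_k}(q,t)\geq k\,(q-2t-12).
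\]
\end{theorem}

\begin{corollary}
Suppose that an operator maps every sentence $\psi$ over $\mathcal D$ to a
pullback along $P_k$, of size elementary in $|\psi|$ and of rank at most
$\alpha\cdot\qr(\psi)+\beta$, where $\alpha,\beta\geq0$. Then $\alpha\geq k$.
This remains true if the pullback may quantify over finite sorts of elementary
cardinality, and those quantifiers are not counted.
\end{corollary}
\begin{proof}
Expanding the finite sorts keeps the size elementary. Hence, for some fixed
$t$, we have $k(q-2t-12)\leq\rho_{P_k}(q,t)\leq\alpha q+\beta$ for all $q$.
\end{proof}

\section{From Multiplicative to Additive Rank}\label{sec:upper}

\subsection{Guarded Programs}

It is convenient to replace boolean variables by first-order tests. A
\emph{guarded program} is given by the grammar
\[
 Q::=\ \mathsf{if}\ \delta\ \mathsf{print}\ a\ \mid\ Q\,;Q\ \mid\
 \mathsf{for}^{\rightarrow}x\ \mathsf{do}\ Q\ \mid\
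 \mathsf{for}^{\leftarrow}x\ \mathsf{do}\ Q .
\]
Here $a$ is a constant letter, the \emph{guard} $\delta$ is a formula about the
input, and loops run forwards or backwards over all input positions. Variables
that are not bound by a loop are parameters. We write $Q(u,\bar a)$ for the
output on $u$ with parameters $\bar a$.

The next proof is a version of the classical game argument for ordered
sums~\cite{FV,Lib}. The saving comes from one observation: when Spoiler enters
a loop iteration late in the game, few rounds are left to play inside it.

\begin{lemma}\label{lem:additive}
Let $Q$ have at most $\ell$ nested loops and guards of rank at most $r$. For
every $q\geq1$,
\[
 (u,\bar a)\equiv_{q+\ell+r}(v,\bar b)\quad\Longrightarrow\quad
 Q(u,\bar a)\equiv_q Q(v,\bar b).
\]
\end{lemma}
\begin{proof}
We use induction on $Q$, for all $q$ at once. A guarded print gives the same
output on both sides. The case of a sequence follows because $\equiv_q$ is a
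congruence.

Let $Q$ be a loop with body $Q'$. Its outputs are the concatenations, in the
direction of the loop, of the blocks $U_i=Q'(u,\bar a,i)$ and
$V_j=Q'(v,\bar b,j)$. Duplicator keeps a winning play of the game with
$q+\ell+r$ rounds on the inputs. Suppose that, in round $s\leq q$ of the game
on the outputs, Spoiler plays in a block that has not been visited, say $U_i$.
Duplicator plays $i$ in the input game, and obtains an answer $j$. At most $s$
moves have been made there, so
\[
 (u,\bar a,i)\equiv_{(q-s+1)+(\ell-1)+r}(v,\bar b,j).
\]
By induction, $U_i\equiv_{q-s+1}V_j$. Duplicator uses a winning strategy for
this pair to answer the current move and all later moves in $U_i$ or $V_j$.
There are at most $q-s+1$ such moves. These local strategies preserve letters
and the order within blocks. The input game preserves equality and order
between the indices of blocks. Hence Duplicator wins.
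\end{proof}

\begin{corollary}
If $F$ is compiled from a simple for-program as in~\cite[Section~5]{LS}, then
every sentence $\psi$ has a pullback of rank at most
$\qr(\psi)+\ar(F)+\qr(F)$.
\end{corollary}
\begin{proof}
The tags of $F$ are the print statements. The coordinates of a tag are the loop
variables in scope, and its domain formula says that the statement is reached.
Guard each print by its domain formula, replace conditionals by sequences, and
delete booleans and loops that contain no print. Since letters absent from
$\psi$ can be identified, printing a label amounts to finitely many guarded
prints of constants. The resulting guarded program has $\ell\leq\ar(F)$ and
$r\leq\qr(F)$. By Lemma~\ref{lem:additive}, the words $w$ with
$F(w)\models\psi$ form a union of classes of
$\equiv_{\qr(\psi)+\ar(F)+\qr(F)}$.
\end{proof}

\subsection{Trading Size for Rank}\label{sec:trade}

We now fix an arbitrary interpretation $F$. We need two descriptions of its
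elements: one by loops, and one with as few coordinates as possible. The first
is provided by Boja\'nczyk, Kiefer and Lhote.

\begin{fact}[{\cite[Lemma~12]{BKL}}]\label{fact:BKL}
Suppose that first-order formulas define, on every word over a finite alphabet,
a set of $m$-tuples of positions and a total order on this set. Then a
first-order for-program lists these tuples in this order, using instructions
that output a tuple of loop variables.
\end{fact}

In such a program, booleans can only change from false to true, and reaching an
instruction with given values of the loop variables is a first-order
property~\cite[Lemma~5.3]{Boj18}. So its booleans can be replaced by guards, as
above. Fact~\ref{fact:BKL} applies to $F$, because the formulas of $F$
distinguish finitely many letters, and because on words of length at least two
a tag can be encoded by additional coordinates placed at the first or last
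position. We obtain a guarded program $E$ that, on these words, executes one
print for each element of $F(w)$, in order. After splitting guards, each print
statement determines the tag of the element, and which loop variables hold its
coordinates.

The second description is a form of the arity reduction of~\cite{Boj23,NP}. The
appendix proves it in the form that we need.

\begin{lemma}\label{lem:seeds}
Every formula $\delta(\bar x)$ is equivalent to a finite disjunction of
mutually exclusive formulas $\gamma(\bar x)$, each equipped with a list
$\bar y=(y_1,\dots,y_s)$ of variables from $\bar x$, called its \emph{seed},
such that:
\begin{enumerate}
\item In every word, a tuple satisfying $\gamma$ is determined by its seed.
\item There are words $u_0,\dots,u_s$ and nonempty words $v_1,\dots,v_s$ with
the following property. For every $n\geq1$ and every choice of one copy of each
$v_i$ in $u_0v_1^nu_1\cdots v_s^nu_s$, the first positions of the chosen copies
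form the seed of a tuple satisfying $\gamma$.
\end{enumerate}
\end{lemma}

Apply this to the domain formulas of $F$, and call the resulting formulas,
together with their tags, the \emph{pieces} of $F$. By the two items, the
degree $k$ of $F$ is the largest length of a seed. An element can thus be
represented by a piece and at most $k$ positions.

\begin{lemma}\label{lem:local}
There are a constant $b$ and a polynomial $p$, depending only on $F$, with the
following property. Let $\theta(z_1,\dots,z_m)$ be a traced formula of rank at
most $h$, and let $\gamma_1,\dots,\gamma_m$ be pieces. There is a formula
$\theta^*(\bar y_1,\dots,\bar y_m)$ about the input, of rank at most $h+b$ and
size at most $\exp_{h+b+2}(p(|\theta|+m+h))$, that agrees with $\theta$
whenever each $\bar y_i$ is the seed of an element $z_i$ of the piece
$\gamma_i$.
\end{lemma}
\begin{proof}
Give $E$ the parameters $\bar y_1,\dots,\bar y_m$. Make it print, for each
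element, a letter that records which unary atoms of $\theta$ the element
satisfies, and for which $i$ it belongs to $\gamma_i$ and has seed $\bar y_i$.
The new guards are boolean combinations of old guards, pieces and atoms. So the
loop depth $\ell$ and the bound $r$ on the rank of guards depend only on $F$.

The formula $\theta(\bar z)$ is equivalent to a sentence of rank at most $h+2$
about the printed word: in each atom, find $z_i$ by quantifying over the
position marked $i$. Take any $b\geq\ell+r+2$. By Lemma~\ref{lem:additive}, the
truth of $\theta(\bar z)$ depends only on the $\equiv_{h+b}$-class of the input
with the seeds distinguished. This also holds for inputs of length at most one,
which are determined up to isomorphism by their class.

Let $\theta^*$ define the union of the classes in which $\theta$ holds. There
are $O(|\theta|)$ relevant unary predicates and at most $km$ free variables, so
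Lemma~\ref{lem:types} in the appendix gives the bound on the size.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\mathsf{seed}_\gamma(\bar y)$ be the piece $\gamma$ with its other
variables quantified existentially. In the same way, an atom about elements of
given pieces translates to a formula of bounded size about their seeds. Choose
$b$ in Lemma~\ref{lem:local} larger than the ranks of all these formulas.

Since the bound is monotone in $q$, assume $q=\qr(\psi)$. We translate $\psi$
from the root downwards, keeping the connectives, and using the rule
\[
 \exists z\,\theta\quad\rightsquigarrow\quad
 \bigvee_{\gamma}\exists\bar y\,
 \bigl(\mathsf{seed}_\gamma(\bar y)\wedge\theta_\gamma\bigr)
\]
and its dual. Here $\theta_\gamma$ is the translation of $\theta$ when $z$ lies
in the piece $\gamma$. This is the na\"ive pullback of~\cite{LS}, applied to
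seeds. Continuing down to the atoms gives rank at most $kq+b$ and size
$2^{O(q)}|\psi|$. We do so when $t<b+2$.

Otherwise, put $h=\min(q,t-b-2)$, and apply Lemma~\ref{lem:local} as soon as a
subformula of rank at most $h$ is reached. On each branch, the rule is used at
most $q-h$ times. So the rank is at most
\[
 k(q-h)+h+b=\max\bigl(q,\;kq-(k-1)(t-b-2)\bigr)+b .
\]
The lemma is used $2^{O(q)}|\psi|$ times, and $h+b+2\leq t$, so for finite $t$
the size is $t$-fold exponential in a polynomial of $|\psi|$. In both cases,
$c=b+(k-1)(b+2)$ is enough.
\end{proof}

\section{From Small Pullbacks to Small Circuits}\label{sec:lower}

This section proves Theorem~\ref{thm:Pk}. We start with its easy half.

\paragraph{Unrestricted size.}
Write $P_k=B_1$, where $B_{k+1}(w)$ is empty and
$B_j(w)=\prod_{x=1}^{|w|}\#_j\,w[x]\,B_{j+1}(w)$. If $u\equiv_qv$, then
$B_j(u)\equiv_qB_j(v)$, by downward induction on $j$. Indeed, positions matched
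in the game on $u$ and $v$ satisfy the same letter tests. Their blocks are
therefore $\equiv_q$-equivalent, and Duplicator plays as in
Lemma~\ref{lem:additive}. Hence $\rho_{P_k}(q,\infty)\leq q$.

Conversely, ``the letter $\#_1$ occurs at least $2^q-1$ times'' can be
expressed with rank $q$, by repeatedly quantifying over a middle occurrence.
For a fresh letter $a$, its pullback separates $a^{2^q-1}$ from $a^{2^q-2}$,
and these words are $\equiv_{q-1}$-equivalent. Hence $\rho_{P_k}(q,\infty)=q$.

\paragraph{Orthogonal vectors.}
The input of the problem $K\text{-}\mathsf{OV}_{n,d}$ consists of $K$ lists
$A_1,\dots,A_K$, each with $n$ vectors from $\{0,1\}^d$. It is accepted if one
can choose a vector from each list so that every coordinate is $0$ in some
chosen vector. We consider circuits with negations, and with conjunctions and
disjunctions of unbounded fan-in. We only need the following weak form of the
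known lower bound.

\begin{fact}[{\cite[Theorem~4]{CLSS}}]\label{fact:OV}
Fix $K\geq2$, a depth $\Delta\geq2$, and $\varepsilon>0$. For infinitely many
$n$, there is $d\leq n^\varepsilon$ such that every circuit of depth $\Delta$
for $K\text{-}\mathsf{OV}_{n,d}$ has size at least $n^{K-\varepsilon}$.
\end{fact}

Fix $k,q,t$, and put
\[
 m=q-2t-12,\qquad K=km,\qquad h=t+2 .
\]
We have to show that $\rho_{P_k}(q,t)\geq K$. Since
$\rho_{P_k}(q,t)\geq q\geq1$, we may assume $K\geq2$. We will write a
postcondition that chooses $K$ vectors with only $m$ quantifiers, and checks
them with the remaining $2t+12$. It will be so short that even a $t$-fold
exponential of its size is negligible compared with $n$.

\paragraph{Encoding the input.}
Let $M\geq5$. We use distinct letters, different from the $\#_j$, and arranged
in \emph{levels}: $c_1,\dots,c_M$ on level $0$, the bits $0_i,1_i$ on level $i$
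for $1\leq i\leq h+1$, and the headers $\$_1,\dots,\$_K$ on level $h+2$.

Let $C_0=\{c_1,\dots,c_M\}$. Given a set of words
$C_{i-1}=\{u_1,\dots,u_\ell\}$, listed in a fixed order, and a vector
$v\in\{0,1\}^d$ with $1\leq d\leq\ell$, define
\[
 \langle v\rangle_i=(v_1)_i\,u_1\;(v_2)_i\,u_2\cdots(v_d)_i\,u_d,
 \qquad
 C_i=\{\langle v\rangle_i: v\in\{0,1\}^\ell\}.
\]
Then $|C_i|=\exp_i(M)$. All words of $C_i$ have the same length $L_i$, with
$L_0=1$, and induction gives $L_i\leq|C_{i-1}|^2<|C_i|$ for $i\geq1$. An
instance of dimension $d\leq\exp_h(M)$ is encoded by the word
\[
 w=\prod_{i=1}^{K}\ \prod_{v\in A_i}\$_i\,\langle v\rangle_{h+1}.
\]
Its length is $N=Kn(1+d(1+L_h))$. For fixed $n,d,M$, only the letters of level
$h+1$ depend on the instance, and each of them is one input bit.

\paragraph{Reading the output.}
The \emph{$j$-th track} of $P_k(w)$ consists of the positions whose predecessor
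carries $\#_j$. It is definable with rank $2$, and it spells a power of $w$.
The \emph{children} of a position of level $i\geq1$ are the positions of level
$i-1$ that follow it on its track, before the next position of level $i$ on
that track, if there is one. This relation is defined by a formula
$\child_i(x,y)$ of rank $3$. The children of a header are the bits of its
vector.

A position of level $i$, for $1\leq i\leq h+1$, is followed on its track by a
word of $C_{i-1}$, which we call its \emph{name}. Its children are the
positions of level $i-1$ in this name. Let $\mathsf{agree}_i(x,y)$ be the
disjunction of $x=_La\wedge y=_La$ over the letters $a$ of level $i$. Let
$\eq_0$ be true, and let $\eq_i(x,y)$ be
\[
 \forall x'\,\forall y'\,\bigl(\child_i(x,x')\wedge\child_i(y,y')\wedge
 \eq_{i-1}(x',y')\Rightarrow\mathsf{agree}_{i-1}(x',y')\bigr).
\]
For $i\geq1$, this formula has rank $2i+3$. It holds of two positions of level
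$i$, on any tracks, exactly when they have the same name. For $i=1$, this is
because the name is the letter of the only child. For $i\geq2$, every word of
$C_{i-2}$ names exactly one child of $x$ and one child of $y$, so by induction
the formula compares corresponding bits.

\paragraph{The postcondition.}
Write each $i\in\{1,\dots,K\}$ as $(a-1)k+j$, with $1\leq a\leq m$ and
$1\leq j\leq k$. Let $\pick_i(y)$ say that $y$ is the last position of track
$j$ with $y\leq z_a$, and that $y$ carries $\$_i$. This formula has rank $3$.
Define
\begin{align*}
 \mathsf{zero}_i(x):={}&\exists y\,\exists x'\,\bigl(\pick_i(y)\wedge
   \child_{h+2}(y,x')\wedge x'=_L0_{h+1}\wedge\eq_{h+1}(x,x')\bigr),\\
 \psi_M:={}&\exists z_1\cdots\exists z_m\,\Bigl(
   \bigwedge_{i=1}^K\exists y\,\pick_i(y)\ \wedge\
   \forall x\,\bigl(x\text{ has level }h+1\Rightarrow
   \bigvee_{i=1}^K\mathsf{zero}_i(x)\bigr)\Bigr).
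\end{align*}
The rank of $\psi_M$ is $m+3+(2h+5)=q$. As $k,q,t$ are fixed, its size is
$O(M)$.

\begin{lemma}\label{lem:correct}
If $w$ encodes an instance of $K\text{-}\mathsf{OV}_{n,d}$, then
$P_k(w)\models\psi_M$ if and only if the instance is accepted.
\end{lemma}
\begin{proof}
For given $z_1,\dots,z_m$, each $\pick_i$ holds of at most one position. So the
first conjunct selects one vector from each list. Every selection can be
obtained in this way: take for $z_a$ the label printed by the innermost loop
when $x_1,\dots,x_k$ point to the headers of the desired vectors in
$A_{(a-1)k+1},\dots,A_{ak}$. The names of the positions of level $h+1$
correspond to the $d$ coordinates. Hence the second conjunct says that every
coordinate is $0$ in some selected vector.
\end{proof}

\paragraph{The circuit.}
Suppose that $\rho_{P_k}(q,t)\leq K-1$. Then there is a polynomial $p$ such
that every $\psi_M$ has a pullback $\theta_M$ of rank at most $K-1$ and size
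$s\leq\exp_t(p(M))$.

We evaluate $\theta_M$ on the encodings with given $n$ and $d$. Under an
assignment of positions to variables, an atom is a constant, an input bit, or a
negated input bit. The sentence itself, and the body of each quantifier, is a
boolean combination of at most $s$ atoms and quantified subformulas. Compute it
by a disjunctive normal form with at most $2^s$ terms, sharing the gates of
those subformulas. Compute each quantifier by a gate of fan-in $N$. We need one
copy of a body for each assignment to the quantifiers that enclose it, and
there are at most $N^{K-1}$ such assignments. By Lemma~\ref{lem:correct}, we
obtain a circuit for $K\text{-}\mathsf{OV}_{n,d}$ with at most
\[
 2^{O(s)}\,N^{K-1}
\]
gates and wires. Its depth is bounded by some $\Delta$ that depends only on
$K$.

Apply Fact~\ref{fact:OV} with this $\Delta$ and with $\varepsilon=1/(4K)$. For
each pair $n,d$ that it provides, let $M\geq5$ be least such that
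$\exp_h(M)\geq n^\varepsilon$. Then $d\leq\exp_h(M)$, and $M$ tends to infinity
with $n$. For large $n$, minimality gives
\[
 n^\varepsilon>\exp_h(M-1)=\exp_{t+1}(2^{M-1}).
\]
Both $2^{O(s)}$ and $1+L_h\leq1+\exp_{t+1}(M)^2$ are bounded by $\exp_{t+1}$ of
a polynomial in $M$. So both are eventually at most $n^\varepsilon$. It follows
that $N=O(n^{1+2\varepsilon})$, and that the circuit has size
\[
 O\bigl(n^{\varepsilon+(K-1)(1+2\varepsilon)}\bigr)=O\bigl(n^{K-1/2}\bigr).
\]
This is eventually smaller than $n^{K-\varepsilon}$, a contradiction. The proof
of Theorem~\ref{thm:Pk} is complete.\qed

\section{Nested Loops Inside Every Interpretation}\label{sec:transfer}

The lower bound of Theorem~\ref{thm:main} follows, with $c=12k+1$, from
Theorem~\ref{thm:Pk} and the next lemma. The rest of this section proves it.

\begin{lemma}\label{lem:transfer}
If $F$ has degree $k\geq1$, then $\rho_{P_k}(q,t)\leq\rho^{\tr}_F(q,t)+1$ for
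all $q\geq1$ and $t\in\{1,2,\dots,\infty\}$.
\end{lemma}

The plan is to find inputs on which part of the output of $F$ is a
$k$-dimensional grid in lexicographic order. Colours then let a traced formula
read this grid as an output of $P_k$.

\paragraph{Pumping.}
Let $r=\qr(F)$. Take a piece whose seed has length $k$, with tag $\tau$ of
arity $m$, and let $u_i,v_i$ be its words from Lemma~\ref{lem:seeds}. The word
$V_i=v_i^{2^r}$ satisfies $V_iV_i\equiv_rV_i$. On the input
\[
 u_0V_1^{2m+1}u_1\cdots V_k^{2m+1}u_k ,
\]
there is an element $\tau(p_1,\dots,p_m)$ with a coordinate in the middle copy
of each $V_i$. Among the $m$ copies on either side of that middle copy, one
contains no coordinate. We can therefore write the input as
$s_0Z_1s_1\cdots Z_ks_k$, where $Z_i$ is a power of $V_i$ that contains a
coordinate, but has none in its first or last copy of $V_i$. Let
\[
 W_n=s_0Z_1^ns_1\cdots Z_k^ns_k .
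\]
We call $Z_i^n$ the $i$-th \emph{zone}, and its $n$ factors $Z_i$ the
\emph{cells} of the zone. If $p_\ell$ lies in $Z_i$, it has one \emph{copy} in
each cell of zone $i$, at the same offset. If it lies in $s_i$, it has a single
copy, in $s_i$. A \emph{candidate} is an $m$-tuple whose $\ell$-th coordinate
is a copy of $p_\ell$, for every $\ell$. Each candidate occupies at least one
cell in each zone. We will use the following observation.
\begin{quote}
$(*)$ If one or two candidates are distinguished in $W_n$, then deleting all
unoccupied cells preserves the $\equiv_r$-class.
\end{quote}
Indeed, a maximal run of unoccupied cells in zone $i$ is a power of $V_i$. It
is adjacent to the first or last copy of $V_i$ in an occupied cell. That copy
contains no distinguished position, so it absorbs the run.

\paragraph{The grid.}
For $\bar\jmath\in\{1,\dots,n\}^k$, let $g(\bar\jmath)$ be the candidate that
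occupies only cell $j_i$ in each zone $i$. By $(*)$, it satisfies the domain
formula of $\tau$.

No other candidate does. Such a candidate would occupy $k'>k$ cells. By $(*)$,
we could move those cells to any cells of the same zones of $W_N$, keeping
their order, and still satisfy the domain formula. This would give
$\Omega(N^{k'})$ elements on an input of length $O(N)$, whereas $F$ has degree
$k$.

\paragraph{The order of the grid.}
By $(*)$, whether $\tau(g(\bar\imath))$ precedes $\tau(g(\bar\jmath))$ depends
only on the signs of the entries of $\bar\jmath-\bar\imath$, and not on $n$.
Such an order is lexicographic. This is a simple case of the domination
phenomenon of~\cite[Lemma~14]{BKL}, and here is a direct argument.

Use the same rule on signs to define a relation $\prec$ on $\mathbb Z^k$. It is
invariant under translation. It is a strict total order, because any three
points can be translated into some $\{1,\dots,n\}^k$. After renumbering the
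zones, and numbering the cells backwards in some of them, the unit vectors
satisfy $e_1\succ\dots\succ e_k\succ0$. For every $N\geq1$, the vector
$e_i-Ne_{i+1}$ has the same signs as $e_i-e_{i+1}$, so $e_i\succ Ne_{i+1}$. It
follows that every vector whose first nonzero entry is positive is $\succ0$.
Thus $\prec$ is the lexicographic order.

\paragraph{Simulating the program.}
Given a word $w$ of length $n\geq1$, let $W(w)$ be the word $W_n$ with the
following colours. The copies of $p_\ell$ have a colour $\kappa_\ell$. In each
zone, the positions of cell $j$ have a colour that names the letter $w[j]$, and
those of cell $1$ also have a colour $\mathsf{first}$.

An element of $F(W(w))$ belongs to the grid exactly when it has tag $\tau$ and
its $\ell$-th coordinate has colour $\kappa_\ell$ for every $\ell$. For the
element $\tau(g(\bar\jmath))$, the colours of a coordinate in zone $i$ tell us
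the letter $w[j_i]$, and whether $j_i=1$. Moreover,
\[
 P_k(w)=\prod_{\bar\jmath}\ \ \prod_{i\,:\,j_{i+1}=\dots=j_k=1}\#_i\,w[j_i],
\]
where the outer product is in lexicographic order, the inner one is in
increasing order, and the condition is void for $i=k$. So $P_k(w)$ is
interpreted in the traced output by quantifier-free formulas, with $2k$ tags of
arity one. The na\"ive pullback turns a sentence $\psi$ of rank at most $q$
into a traced sentence $\psi'$ of rank at most $q$, such that
\[
 P_k(w)\models\psi\iff F(W(w))\models\psi' .
\]
For fixed $q$, we have $|\psi'|=O(|\psi|)$.

Next, $W(w)$ is interpreted in $w$. There is a tag of arity one for each
position of each $Z_i$, and a tag of arity zero for each position of each
$s_i$. Every atom translates to a formula of bounded size. This formula is
quantifier-free, except for $\mathsf{first}$, which needs rank one. Hence a
pullback of $\psi'$ along $F$, of rank $R=\rho_F^{\tr}(q,t)$, translates to a
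sentence about $w$ of rank at most $R+1$. Its size grows by a factor that
depends only on $F$ and $R$. After treating the empty word by a test of rank
one, we obtain a pullback of $\psi$ along $P_k$ within the required size. This
proves Lemma~\ref{lem:transfer}, and with it Theorem~\ref{thm:main}.\qed

\section{Conclusion}\label{sec:conclusion}

The pullback operator of~\cite{LS} nests many more quantifiers than weakest
preconditions require. Yet, in the worst case, no operator of elementary size
can lower its factor $\ar(F)$ for position quantifiers. Several questions
remain.

\paragraph{Fixed alphabets.}
Our proof fixes the rank and lets the number of letters, or colours, grow. It
gives no corresponding size lower bound over one fixed finite alphabet. There
the rank has to grow with the formula, so the same approach would need a
version of Fact~\ref{fact:OV} with explicit dependence on $K$ and on the depth.

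\paragraph{Untraced postconditions.}
Without tracing, the degree does not determine the cost. For instance,
$w\mapsto a^{|w|^k}$ has degree $k$, but a sentence of rank $q$ about its
output only depends on $\min(|w|,2^q-1)$, so $\rho_F(q,1)\leq q$. It would be
interesting to compute the optimal factor for ordinary postconditions from a
given program.

\paragraph{The rate of exchange.}
We have shown that an exponential in size is worth between $k-1$ and $2k$
levels of quantifiers. We do not know the exact rate.

\paragraph{Other verification conditions.}
The lower bound applies to any verification condition whose models are exactly
the inputs violating the triple, as is the case in~\cite{LS}. It says nothing
about encodings that only preserve satisfiability, for example by annotating
the input word. Such encodings remain a possible way to obtain shallower
formulas.

\begin{thebibliography}{99}
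\small
\bibitem{Ama} K.~Amano. $k$-subgraph isomorphism on $\mathrm{AC}^0$ circuits.
\emph{Computational Complexity} 19(2):183--210, 2010.
\bibitem{Boj14} M.~Boja\'nczyk. Transducers with origin information.
\emph{ICALP}, 2014.
\bibitem{Boj18} M.~Boja\'nczyk. Polyregular functions. arXiv:1810.08760, 2018.
\bibitem{Boj23} M.~Boja\'nczyk. On the growth rates of polyregular functions.
\emph{LICS}, 2023. Numbering as in arXiv:2212.11631.
\bibitem{BKL} M.~Boja\'nczyk, S.~Kiefer, N.~Lhote. String-to-string
interpretations with polynomial-size output. \emph{ICALP}, 2019. Numbering as
in arXiv:1905.13190.
\bibitem{CLSS} T.~Choudhury, N.~Limaye, K.~Sreenivasaiah, S.~Srinivasan. New
and improved concrete lower bounds for orthogonal vectors. arXiv:2607.23799,
2026.
\bibitem{DGKS} A.~Dawar, M.~Grohe, S.~Kreutzer, N.~Schweikardt. Model theory
makes formulas large. \emph{ICALP}, 2007.
\bibitem{FV} S.~Feferman, R.~Vaught. The first order properties of products of
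algebraic systems. \emph{Fundamenta Mathematicae} 47:57--103, 1959.
\bibitem{GLN} P.~Gallot, N.~Lhote, L.~T.~D.~Nguy\^en. The structure of
polynomial growth for tree automata/transducers and MSO set queries. arXiv
preprint, 2025.
\bibitem{GS} M.~Grohe, N.~Schweikardt. The succinctness of first-order logic on
linear orders. \emph{Logical Methods in Computer Science} 1(1), 2005.
\bibitem{Lib} L.~Libkin. \emph{Elements of Finite Model Theory}. Springer,
2004.
\bibitem{LS} A.~Lopez, R.~Stefa\'nski. Polyregular model checking. arXiv
preprint, March 2025.
\bibitem{NNP} L.~T.~D.~Nguy\^en, C.~No\^us, C.~Pradic. Comparison-free
polyregular functions. \emph{ICALP}, 2021.
\bibitem{NP} L.~T.~D.~Nguy\^en, P.~Parys. A finer reparameterisation theorem
for MSO and FO queries on strings. arXiv:2512.06466, 2025.
\bibitem{Rab} A.~Rabinovich. Decidability of MSO reparameterization over
countable chains. arXiv:2605.18248, 2026.
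\bibitem{Ros} B.~Rossman. On the constant-depth complexity of $k$-clique.
\emph{STOC}, 2008.
\bibitem{Sto} L.~Stockmeyer. \emph{The Complexity of Decision Problems in
Automata Theory and Logic}. PhD thesis, MIT, 1974.
\end{thebibliography}

\appendix
\section{Appendix}

The first proof eliminates variables that cannot be pumped, an argument used
in~\cite{GLN,Rab}.

\begin{proof}[Proof of Lemma~\ref{lem:seeds}]
We use induction on the number $m$ of variables. We may split $\delta$ into
finitely many mutually exclusive cases, and drop the unsatisfiable ones.
Suppose that in some case $\delta'$ one variable $x_i$ is determined by the
others. Then we apply the induction hypothesis to $\exists x_i\,\delta'$, and
conjoin each resulting formula with $\delta'$, keeping its seed. Both items are
preserved.

Split first according to the order of the variables. If two of them are equal,
the previous remark applies. Otherwise, we may assume $x_1<\dots<x_m$. Cut the
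word just before each $x_i$, obtaining factors $w_0,\dots,w_m$. For $r$ large
enough, the $\equiv_r$-classes of these factors determine whether $\delta$
holds. Split according to those classes, which are first-order definable.
Consider one case, and the factors $w_0,\dots,w_m$ of a tuple satisfying it.

Suppose that for every $i\in\{1,\dots,m\}$ there is a nonempty word $v_i$ with
\begin{equation}\label{eq:pump}
 w_{i-1}v_i\equiv_rw_{i-1}\qquad\text{and}\qquad v_iw_i\equiv_rw_i .
\end{equation}
This includes the case $m=0$. Take all variables as the seed, and $u_i=w_i$.
Cutting $u_0v_1^nu_1\cdots v_m^nu_m$ before any chosen copies of the $v_i$
gives factors in the same classes as $w_0,\dots,w_m$. So both items hold.

Otherwise, \eqref{eq:pump} has no nonempty solution for some $i$. If two tuples
of this case in the same word differed only in $x_i$, with values $p<p'$, then
the factor from $p$ to $p'-1$ would be a solution. Hence $x_i$ is determined by
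the other variables, and the induction hypothesis applies.
\end{proof}

\begin{lemma}\label{lem:types}
Let $L\geq2$. With at most $L$ unary predicates and at most $L$ free variables,
every union of $\equiv_H$-classes is defined by a formula of rank at most $H$
and size at most $\exp_{H+2}(3(L+H)^2)$.
\end{lemma}
\begin{proof}
We count the usual Hintikka formulas. They use at most $L+H$ variables, and
hence at most $a=3(L+H)^2$ different atoms. For a given list of free variables,
the number of rank-zero Hintikka formulas and the size of each are at most
$B_0=2^a$. A Hintikka formula of rank $j+1$ has the form
\[
 \bigwedge_{\sigma\in S}\exists x\,\sigma\ \wedge\
 \forall x\bigvee_{\sigma\in S}\sigma ,
\]
where $S$ is a set of Hintikka formulas of rank $j$. If $B_j$ bounds the number
and size of the latter, there are at most $B_{j+1}=2^{B_j}$ formulas of rank
$j+1$, each of size at most $2B_j^2+3B_j+2\leq B_{j+1}$. A disjunction of
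Hintikka formulas of rank $H$ therefore has size at most
$B_H(B_H+1)\leq\exp_{H+2}(a)$.
\end{proof}

\end{document}
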